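# Which Irregular Functionals Admit Asymptotically Linear Estimators?

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax smoothing gives an asymptotically linear estimator of the optimal policy value even at ties, where the value is not differentiable. Asymptotic linearity therefore does not require differentiability, and we ask what it does require. For the value of the best policy in a class, in a randomized trial with bounded outcomes and no other distributional assumption, the answer is combinatorial. An estimator that is asymptotically linear at every law exists if and only if the class has no infinite Littlestone tree. An estimator that is root-$n$ consistent at every law exists if and only if the class has no infinite Vapnik–Chervonenkis–Littlestone tree. Threshold rules, linear rules and bounded-depth decision trees fall strictly between the two criteria. We also show that, in any model, an everywhere asymptotically linear estimator is regular on each of countably many closed submodels that cover the model. For a function of a finite-dimensional parameter, such an estimator exists exactly when the function is glued from countably many differentiable functions along closed sets. In that case a smoothing estimator always works.

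## 1 Introduction

Let $Z=(X,A,Y)$ consist of covariates, a treatment in $[N]=\{1,\dots,N\}$, and an outcome. Put $Q(a,x)=\mathbb E[Y\mid A=a,X=x]$. The most that a class $\Pi$ of treatment policies can achieve is

$$
V^*(P):=\sup_{\pi\in\Pi}V(\pi),\qquad V(\pi):=\mathbb E[Q(\pi(X),X)].
$$

When several policies are optimal, $V^*$ is in general not pathwise differentiable, and it has no regular estimator (Hirano and Porter, 2012; Luedtke and van der Laan, 2016).

Whitehouse, Chen, Austern and Syrgkanis (2025) show that an influence function can nevertheless survive. They take $\Pi$ unrestricted, replace the maximum over treatments by a softmax, and debias. Under a density condition on the sub-optimality gaps and rate conditions on the nuisances, their estimator is asymptotically linear with or without ties. Their analysis uses a special feature of the softmax: an exact tie contributes no bias.

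Classical theory does not say how far this phenomenon extends, because its necessary conditions concern regular estimators. Does every irregular functional have an analogue of the softmax? Is convexity enough, or finite VC dimension? If regularity is dropped, is any obstruction to asymptotic linearity left?

### 1.1 Our Contributions and Overview

We answer these questions with necessary and sufficient conditions.

- In Section 3, we classify policy classes using two kinds of tree from learning theory: Littlestone trees and Vapnik–Chervonenkis–Littlestone (VCL) trees. No margin, smoothness or entropy condition is imposed.

  **Informal Theorem 1.** *In a randomized trial with bounded outcomes, exactly one of the following holds.*
  1. *$\Pi$ has no infinite Littlestone tree. Some estimator of $V^*$ is asymptotically linear at every law.*
  2. *$\Pi$ has an infinite Littlestone tree but no infinite VCL tree. Some estimator is root-$n$ consistent at every law, but none is asymptotically linear at every law.*
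  3. *$\Pi$ has an infinite VCL tree. No estimator attains any prescribed rate at every law.*

- In Section 4, we treat general functionals. Every everywhere asymptotically linear estimator is piecewise regular (Theorem 4.1). For functions of a finite-dimensional parameter this gives an explicit characterization, and smoothing succeeds whenever any method does (Theorem 4.2). All semialgebraic functions qualify, including discontinuous ones. Some convex Lipschitz functions do not.

Two ideas underlie the proofs. The first is that a linear expansion at one law determines the estimator's behavior at any fixed number of standard errors from that law. Near a kink, the estimator follows a straight line while the target turns away, so its error becomes an arbitrarily large multiple of $n^{-1/2}$. When kinks are dense, these errors recur infinitely often at a single law.

The second idea is a way to break ties. The softmax averages over all nearly optimal treatments. An infinite class may contain suboptimal policies at every tolerance, so we average only over the nearly optimal policies of highest Cantor–Bendixson rank. With probability tending to one, these form a fixed finite set of exactly optimal policies.

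### 1.2 Related Work

**Inference on Optimal Policy Values:** Besides the softmax estimator, the closest result is that of Whitehouse, Brunskill and Syrgkanis (2026). For classes of finite Natarajan dimension, they obtain asymptotically normal inference on the best-in-class value relative to a baseline, with no margin or uniqueness condition. They build on the sequential estimator of Luedtke and van der Laan (2016) and the $o_{\mathbb P}(n^{-1/2})$ regret bound of Luedtke and Chambaz (2020). These arguments do not provide a fixed influence function at ties. We determine exactly when one can be had. Our positive results also cover some classes of infinite dimension.

**Irregular Estimation:** Van der Vaart (1991) and Hirano and Porter (2012) derive differentiability from regularity or local unbiasedness. Fang and Santos (2019) study inference under directional differentiability, and Liu, Bunea and Niles-Weed (2025) construct asymptotically Gaussian estimators for linear programs. The large local risk of Hodges-type estimators is well known (Le Cam, 1953; Leeb and Pötscher, 2008), and our Lemma 2.3 is a general form of that effect. Passing from pointwise to locally uniform statements by Baire category is classical; see Putter and van Zwet (1996). Selecting the first closed set compatible with the data follows Dembo and Peres (1994). We know of no earlier characterization of asymptotic linearity without regularity.

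**Universal Learning:** Infinite Littlestone and VCL trees, their ordinal ranks, and the measurability argument we use come from Bousquet et al. (2021). Kalavasis, Velegkas and Karbasi (2022) give multiclass versions, and Chase and Freitag (2019) relate Littlestone dimension to model-theoretic rank. Hanneke and Moran (2026) classify the universal rates of agnostic excess risk. Results on excess risk do not decide our question. A learner may leave the class or alternate among optimal policies, and threshold rules fail our criterion although their regret is $o_{\mathbb P}(n^{-1/2})$.

### 1.3 Notation

Observations $Z_1,Z_2,\dots$ are i.i.d. on a standard Borel space. We write $\mathbb P_n$ for the empirical measure and $Pf=\int f\,dP$. Sets of laws carry the total variation (TV) metric. An estimator is a sequence $T_n$ of universally measurable functions of the first $n$ observations. Independent auxiliary randomization may be allowed without changing any proof. A set is *meager* if it is a countable union of nowhere dense sets.

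## 2 Problem Formulation and Preliminaries

### 2.1 Asymptotic Linearity Without Regularity

Let $\mathcal P$ be a model and $\Psi:\mathcal P\to\mathbb R$ a functional.

**Definition 2.1.** An estimator $T_n$ is *asymptotically linear at $P$* if there is $\rho_P\in L^2(P)$ with $P\rho_P=0$ such that

$$
T_n-\Psi(P)=\mathbb P_n\rho_P+o_P(n^{-1/2}).
$$

We require no uniformity in $P$ and no relation between the influence functions at different laws. Some uniformity is automatic, however. Given an estimator and positive numbers $r_n\to0$, define for $M\in\mathbb N$

$$
\mathcal P_M:=\Big\{P\in\mathcal P:\ P^n\big(|T_n-\Psi(P)|\le Mr_n\big)\ge\tfrac34\ \text{ for all }n\ge M\Big\}.\tag{1}
$$

Every law at which $T_n-\Psi(P)=O_P(r_n)$ belongs to some $\mathcal P_M$.

**Lemma 2.2.** *If $\Psi$ is continuous, or if $T_n$ is consistent at every law, then each $\mathcal P_M$ is closed in $\mathcal P$.*

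Unless stated otherwise, we take $r_n=n^{-1/2}$. For positive $t_k\to0$, say that $P_k$ *approaches $P$ at speed $t_k$ with score $g$* if

$$
\int\Big(\frac{\sqrt{dP_k}-\sqrt{dP}}{t_k}-\frac12g\sqrt{dP}\Big)^2\to0 .
$$

An estimator is *regular at $P$ within a submodel* if the following holds along every such sequence in the submodel: whenever $n_kt_k^2$ has a limit in $(0,\infty)$, the law of $\sqrt{n_k}(T_{n_k}-\Psi(P_k))$ under $P_k$ has the same limit as the law of $\sqrt n(T_n-\Psi(P))$ under $P$.

**Lemma 2.3.** *Suppose $T_n$ is asymptotically linear at $P$. If $P_k\in\mathcal P_M$ approaches $P$ at speed $t_k$ with score $g$, then*

$$
\frac{\Psi(P_k)-\Psi(P)}{t_k}\to P(\rho_Pg).
$$

*Moreover, $T_n$ is regular at $P$ within $\mathcal P_M$.*

Now let $\xi\mapsto P_\xi$ be a continuous map from a complete metric space $\Xi$ into $\mathcal P$. Call $\xi$ a *kink* if there is a continuous path $(\xi_t)_{|t|<\epsilon}$ in $\Xi$ with $\xi_0=\xi$ such that $P_{\xi_t}$ is differentiable in quadratic mean at $t=0$, but $\Psi(P_{\xi_t})$ is not differentiable there.

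**Lemma 2.4.** *Suppose $\Psi$ is continuous and $T_n$ is asymptotically linear at a dense set of kinks. Then the set of $\xi$ at which $T_n$ is root-$n$ consistent is meager in $\Xi$.*

These lemmas are proved in Appendix A.

### 2.2 Policy Classes and Trees

**Assumption 1.**

1. *(Randomized Trial)* The propensity $p(a\mid x)$ is known and is at least $\eta>0$.
2. *(Unrestricted Model)* The covariate space $\mathcal X$ is standard Borel, and $\mathcal P$ consists of all laws with this propensity and $|Y|\le1$.
3. *(Separability)* $\Pi$ is a nonempty countable set of Borel maps $\mathcal X\to[N]$.

The third condition serves only to ensure measurability. Adding pointwise limits of sequences from $\Pi$ changes neither $V^*$ nor the trees below, so the usual threshold, linear and decision-tree classes are covered. Under Assumption 1,

$$
V(\pi)=Pf_\pi,\qquad f_\pi(Z):=\frac{\mathbf 1\{A=\pi(X)\}\,Y}{p(A\mid X)},
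$$

and $V^*$ is Lipschitz in total variation.

A *pattern* is a finite list of pairs $(x,a)$. A policy *realizes* it if $\pi(x)=a$ for each pair. A *node of width $w$* is a list $(x_i,a_i^+,a_i^-)_{i\le w}$ with $a_i^+\ne a_i^-$. Its *labelings* are the $2^w$ patterns $(x_i,a_i^{b_i})_{i\le w}$, for $b\in\{+,-\}^w$. A family of policies *shatters* a node if it realizes every labeling. The *Natarajan dimension* of the family is the supremum of the widths of shattered nodes. For $N=2$ it is the VC dimension.

**Definition 2.5.** Consider a rooted tree in which each node has one outgoing edge per labeling. The tree is *shattered* by $\Pi$ if, along every finite path from the root, a single policy in $\Pi$ realizes all the edge labelings. An *infinite Littlestone tree* is a shattered tree in which every edge leads to a further node and all widths are one. An *infinite VCL tree* is defined in the same way, with width $j$ at level $j$.

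In either tree, the covariate values met along a path are distinct, since otherwise some path would assign two treatments to one value. Every infinite VCL tree yields an infinite Littlestone tree: keep one point in each node and fix the labels of the others.

## 3 Inference on the Value of the Best Policy in a Class

We first describe two estimators. They differ in the meaning of the word *small* and in their last step.

| Estimator | A family of policies is small if | Last step |
|---|---|---|
| $\widehat V_n^{\rm avg}$ | it is finite | average |
| $\widehat V_n^{\max}$ | it has finite Natarajan dimension | maximum |

Let $K$ be the closure of $\Pi$ in the compact product space $[N]^{\mathcal X}$. For closed $C\subseteq K$, obtain $C'$ by deleting every policy that has a small relative neighborhood in $C$. Iterate this operation:

$$
K^0=K,\qquad K^{\alpha+1}=(K^\alpha)',\qquad K^\lambda=\bigcap_{\alpha<\lambda}K^\alpha\quad\text{for limit ordinals }\lambda .
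$$

When small means finite, this is the Cantor–Bendixson derivation.

**Proposition 3.1.** *Suppose that small means finite and $\Pi$ has no infinite Littlestone tree, or that small means finite Natarajan dimension and $\Pi$ has no infinite VCL tree. Then $K^\alpha=\emptyset$ for some countable ordinal $\alpha$. For every $\alpha$, the patterns realized by $K^\alpha$ form an analytic set.*

The estimators are computed as follows.

1. With independent random signs $\varepsilon_i$, set
$$
\widehat\epsilon_n:=2\,\mathbb E_\varepsilon\sup_{\pi\in\Pi}\Big|\frac1n\sum_{i=1}^n\varepsilon_if_\pi(Z_i)\Big|+n^{-1/4},\qquad
\widehat S_n:=\Big\{\pi\in K:\mathbb P_nf_\pi\ge\max_{\pi'\in K}\mathbb P_nf_{\pi'}-2\widehat\epsilon_n\Big\}.
$$
2. Let $\widehat\alpha$ be the largest ordinal with $K^{\widehat\alpha}\cap\widehat S_n\ne\emptyset$. It exists by compactness and Proposition 3.1.
3. List the distinct vectors $(\pi(X_1),\dots,\pi(X_n))$ for $\pi\in K^{\widehat\alpha}\cap\widehat S_n$. Each determines a value $\mathbb P_nf_\pi$. Return the average over these vectors, or the maximum.

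By Proposition 3.1, both estimators are universally measurable.

**Theorem 3.2.** *Suppose Assumption 1 holds.*

1. *(Asymptotic Linearity) Some estimator of $V^*$ is asymptotically linear at every $P\in\mathcal P$ if and only if $\Pi$ has no infinite Littlestone tree. In that case, for each $P$ there are nonrandom optimal policies $\pi_1,\dots,\pi_k\in K$ such that*
$$
P^n\Big(\widehat V_n^{\rm avg}=\frac1k\sum_{j=1}^k\mathbb P_nf_{\pi_j}\Big)\to1 .
$$
2. *(Root-$n$ Consistency) If $\Pi$ has no infinite VCL tree, then $\widehat V_n^{\max}-V^*(P)=O_P(n^{-1/2})$ at every $P\in\mathcal P$. If $\Pi$ has an infinite VCL tree, then for every $r_n\to0$ and every estimator $T_n$, there is $P\in\mathcal P$ at which $T_n-V^*(P)$ is not $O_P(r_n)$.*

The influence function in Part 1 is $k^{-1}\sum_jf_{\pi_j}-V^*$. If $\mathcal X$ is finite and $\Pi$ contains every policy, this corresponds to splitting ties uniformly, as the softmax does in the limit. The full proof is in Appendix B.

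*Proof Sketch for Theorem 3.2.* Let $\alpha^*$ be the last stage at which an optimal policy survives. Policies surviving one more stage are suboptimal by a fixed amount, so the data identify $\alpha^*$. The nearly optimal policies in $K^{\alpha^*}$ form a compact set that is locally small, and hence small. In effect, the estimator works within a fixed finite class or a fixed class of finite dimension.

Conversely, place treatment effects along a finite path of a Littlestone tree. The next node carries a tie that can be broken in either direction, and either choice produces another law of the same form. Kinks are therefore dense, and Lemma 2.4 applies. In a VCL tree, a wide node can instead hide a fixed amount of value from any given number of observations. ∎

**Remark 3.3.** The following examples have two treatments, which we call treat and control.

- *Treat one dyadic subinterval of $[0,1)$.* Only finitely many such intervals contain two given distinct points. After two "treat" edges only finitely many policies remain, so there is no infinite Littlestone tree. Asymptotic linearity is attainable.
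- *Treat any subset of one block, in a partition of $\mathbb N$ into finite blocks of growing size.* One "treat" edge leaves finitely many policies. Asymptotic linearity is attainable although the VC dimension is infinite.
- *Treat above a threshold in $[0,1]$.* Bisection gives an infinite Littlestone tree, and the VC dimension is finite. This class is in the middle case, as are linear rules and bounded-depth decision trees on $[0,1]^d$.
- *Decision trees of unbounded depth on $[0,1]$.* These realize every pattern on distinct points, so no rate is attainable.

The obstruction for thresholds persists with a uniform covariate and smooth treatment effects. It also forces a failure at a law without ties.

**Corollary 3.4.** *Let $X$ be uniform on $[0,1]$, $Y\in\{-1,1\}$, $Q(1,x)=0$ and $Q(2,x)=\tau(x)$, where $\tau\in C^\infty[0,1]$ and $|\tau|\le1/2$. Suppose $\tau\le0$ to the left of some point and $\tau\ge0$ to its right, so that a threshold rule is optimal among all policies. If an estimator of $V^*$ is asymptotically linear at every such $\tau$ that vanishes on an interval, then it is not root-$n$ consistent at some such $\tau$ with $\mathbb P(\tau(X)=0)=0$.*

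By contrast, the maximal empirical value over threshold rules is root-$n$ consistent uniformly over these laws. The corollary is compatible with Whitehouse et al. (2025), whose density assumption restricts how $\tau$ approaches zero.

## 4 General Irregular Functionals

The argument behind Lemma 2.4 describes asymptotically linear estimators in an arbitrary model.

**Theorem 4.1.** *Suppose $T_n$ is asymptotically linear for $\Psi$ at every $P\in\mathcal P$. Then $\mathcal P$ is a countable union of closed submodels within each of which $T_n$ is regular and $\Psi$ is pathwise differentiable with gradient $\rho_P$.*

*Conversely, suppose $\mathcal P$ is $\sigma$-compact and is a countable union of closed submodels, each of which has an estimator that is asymptotically linear on it. Then some estimator is asymptotically linear on all of $\mathcal P$.*

Classical information bounds therefore apply to such an estimator piece by piece, although the pieces depend on the estimator.

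### 4.1 Functions of a Finite-Dimensional Parameter

**Assumption 2.** The parameter $\theta(P)$ takes values in an open set $\Theta\subseteq\mathbb R^d$ and has an estimator $\widehat\theta_n$ that is asymptotically linear at every law. The model contains a family $(P_\theta)_{\theta\in\Theta}$ with $\theta(P_\theta)=\theta$ that is differentiable in quadratic mean at every $\theta$, with score $\dot\ell_\theta$.

**Theorem 4.2.** *Under Assumption 2, the following are equivalent for any function $\varphi:\Theta\to\mathbb R$.*

1. *(Estimability) Some estimator of $\varphi(\theta(P))$ is asymptotically linear at every $P\in\mathcal P$.*
2. *(Piecewise Differentiability) There are relatively closed sets $C_1,C_2,\dots$ covering $\Theta$, and everywhere differentiable functions $\psi_j:\mathbb R^d\to\mathbb R$, such that $\varphi=\psi_j$ on $C_j$.*
3. *(Smoothability) There are $\varphi_n\in C^\infty(\mathbb R^d)$ such that, for every $\theta\in\Theta$ and $R>0$,*
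$$
\varphi_n(\theta)-\varphi(\theta)=o(n^{-1/2}),\qquad \nabla\varphi_n(\theta)\text{ converges},\qquad \sup_{\|u-\theta\|\le R/\sqrt n}\|\nabla^2\varphi_n(u)\|=o(n^{1/2}).
$$

*Under Condition 3, $\varphi_n(\widehat\theta_n)$ is asymptotically linear at every law.*

For $\varphi(\theta)=\max_k\theta_k$, the softmax with $\beta_n=n^{1/4}$ satisfies Condition 3, by the bias and derivative bounds of Whitehouse et al. (2025). The theorem shows that a surrogate with these three properties exists whenever asymptotically linear estimation is possible at all. We prove both theorems in Appendix C.

### 4.2 An Application to Semialgebraic and Convex Functions

**Corollary 4.3.** *Directional differentiability is neither necessary nor sufficient for the conditions of Theorem 4.2.*

1. *Every semialgebraic function satisfies them, whether or not it is continuous.*
2. *If $X\in(0,1)$ has an atom at every rational, the convex $1$-Lipschitz function $\varphi(\theta)=\mathbb E(\theta-X)_+$ on $(0,1)$ does not.*

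Part 1 covers eigenvalues and the values of matrix games. It also covers the values of linear or semidefinite programs with all coefficients estimated, set to zero when infinite. The function in Part 2 is the optimal policy value when the baseline mean is zero, the blip effect is $\theta-x$, and the covariate law is known.

## 5 Conclusion

Asymptotic linearity at every law requires differentiability on countably many closed pieces of the model. This condition explains why the softmax can handle finitely many treatments and why no analogue exists for all laws over threshold rules. For policy classes, the exact boundary is the existence of an infinite Littlestone tree.

Our positive results are pointwise in the law, and they do not address computation or minimal variance. In Theorem 3.2 they use a known propensity, while the negative results pass to every larger model. Two questions remain open. The first is to find a criterion for suprema over general real-valued score classes, where the Euclidean norm shows that a continuum of scores can be harmless. The second is to characterize the functionals that admit centered normal limits without a linear expansion.

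## References

- Aversa, V., Laczkovich, M. and Preiss, D. (1985). Extension of differentiable functions. *Comment. Math. Univ. Carolin.* 26.
- Bourgain, J., Fremlin, D. H. and Talagrand, M. (1978). Pointwise compact sets of Baire-measurable functions. *Amer. J. Math.* 100.
- Bousquet, O., Hanneke, S., Moran, S., van Handel, R. and Yehudayoff, A. (2021). A theory of universal learning. *STOC*.
- Chase, H. and Freitag, J. (2019). Model theory and machine learning. *Bull. Symb. Log.* 25.
- Dembo, A. and Peres, Y. (1994). A topological criterion for hypothesis testing. *Ann. Statist.* 22.
- Fang, Z. and Santos, A. (2019). Inference on directionally differentiable functions. *Rev. Econ. Stud.* 86.
- Hanneke, S. and Moran, S. (2026). A theory of universal agnostic learning. arXiv:2601.20961.
- Hirano, K. and Porter, J. R. (2012). Impossibility results for nondifferentiable functionals. *Econometrica* 80.
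- Kalavasis, A., Velegkas, G. and Karbasi, A. (2022). Multiclass learnability beyond the PAC framework: universal rates and partial concept classes. *NeurIPS*.
- Kechris, A. S. (1995). *Classical Descriptive Set Theory*. Springer.
- Le Cam, L. (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *Univ. California Publ. Statist.* 1.
- Leeb, H. and Pötscher, B. M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. *J. Econometrics* 142.
- Liu, S., Bunea, F. and Niles-Weed, J. (2025). Beyond entropic regularization: debiased Gaussian estimators for discrete optimal transport and general linear programs. Preprint.
- Luedtke, A. and Chambaz, A. (2020). Performance guarantees for policy learning. *Ann. Inst. Henri Poincaré Probab. Stat.* 56.
- Luedtke, A. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Ann. Statist.* 44.
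- Natarajan, B. K. (1989). On learning sets and functions. *Machine Learning* 4.
- Putter, H. and van Zwet, W. R. (1996). Resampling: consistency of substitution estimators. *Ann. Statist.* 24.
- Rosenthal, H. P. (1977). Point-wise compact subsets of the first Baire class. *Amer. J. Math.* 99.
- van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.
- van der Vaart, A. W. (1991). On differentiable functionals. *Ann. Statist.* 19.
- van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
- van Handel, R. (2013). The universal Glivenko–Cantelli property. *Probab. Theory Related Fields* 155.
- Whitehouse, J., Brunskill, E. and Syrgkanis, V. (2026). Inference on the value of policy improvement in adaptive experiments. arXiv:2610.15789.
- Whitehouse, J., Chen, Q., Austern, M. and Syrgkanis, V. (2025). Inference on optimal policy values and other irregular functionals via softmax smoothing. arXiv:2507.11780.

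## A Proofs from Section 2

**Proof of Lemma 2.2.** Let $P_k\in\mathcal P_M$ converge to $P\in\mathcal P$. For fixed $n$, we have $P_k^n\to P^n$ in total variation.

We first show that $\Psi(P_k)\to\Psi(P)$. This is immediate if $\Psi$ is continuous. Otherwise fix $\epsilon>0$. By consistency, for all large $n\ge M$ the event $\{|T_n-\Psi(P)|\le\epsilon\}$ has $P^n$-probability above $1/2$. For large $k$, the same is true under $P_k^n$, so this event meets $\{|T_n-\Psi(P_k)|\le Mr_n\}$. Hence

$$
\limsup_k|\Psi(P_k)-\Psi(P)|\le\epsilon+Mr_n .
$$

Let $n\to\infty$ and then $\epsilon\to0$.

It follows that, for each $n\ge M$ and $\epsilon>0$,

$$
P^n\big(|T_n-\Psi(P)|\le Mr_n+\epsilon\big)\ge\limsup_kP_k^n\big(|T_n-\Psi(P_k)|\le Mr_n\big)\ge\tfrac34 .
$$

Letting $\epsilon\downarrow0$ gives $P\in\mathcal P_M$. ∎

**Proof of Lemma 2.3.** Put $c=P(\rho_Pg)$ and $\sigma^2=P\rho_P^2$. Suppose $\sqrt{n_k}\,t_k\to a\in(0,\infty)$. Local asymptotic normality and Le Cam's third lemma (van der Vaart and Wellner, 1996, Section 3.10) give

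$$
\sqrt{n_k}\,\big(T_{n_k}-\Psi(P)\big)\Rightarrow\mathcal N(ac,\sigma^2)\quad\text{under }P_k^{n_k}.\tag{2}
$$

Take $n_k=\lceil a^2/t_k^2\rceil$. For large $k$, the left side of (2) lies within $2\sigma+1$ of $ac$ with probability above $1/2$. Since $P_k\in\mathcal P_M$, we also have $\sqrt{n_k}\,|T_{n_k}-\Psi(P_k)|\le M$ with probability at least $3/4$. These events intersect, so

$$
\limsup_k\Big|\frac{\Psi(P_k)-\Psi(P)}{t_k}-c\Big|\le\frac{M+2\sigma+1}{a}.
$$

The left side does not depend on $a$. Letting $a\to\infty$ proves the first claim. For any sequence $n_k$ as in (2), we now have $\sqrt{n_k}(\Psi(P_k)-\Psi(P))\to ac$. Subtracting this from (2) proves regularity. ∎

**Proof of Lemma 2.4.** The sets $\Xi_M=\{\xi:P_\xi\in\mathcal P_M\}$ are closed by Lemma 2.2. Their union contains every point at which $T_n$ is root-$n$ consistent.

Suppose some $\Xi_M$ has nonempty interior. That interior contains a kink $\xi$ at which $T_n$ is asymptotically linear. The associated path, with score $g$, stays in $\Xi_M$ for small $|t|$. Apply Lemma 2.3 with score $g$ for $t>0$ and score $-g$ for $t<0$. It shows that $\Psi(P_{\xi_t})$ has derivative $P_\xi(\rho_{P_\xi}g)$ at zero, a contradiction. Thus each $\Xi_M$ is nowhere dense. ∎

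## B Proofs from Section 3

We use three published results.

- **(F1)** A well-founded analytic relation on a standard Borel space has countable rank (Kechris, 1995, Theorem 31.1).
- **(F2)** Let a uniformly bounded family of continuous real functions on a Polish space be such that every sequence in it has a pointwise convergent subsequence. Then its pointwise closure $K$ consists of Baire class one functions. Moreover, each point in the closure of a subset of $K$ is the limit of a sequence from that subset (Rosenthal, 1977; Bourgain, Fremlin and Talagrand, 1978).
- **(F3)** If a countable, uniformly bounded family of measurable functions on a standard Borel space is totally bounded in $L^1(P)$ for every $P$, then it is Glivenko–Cantelli for every $P$ (van Handel, 2013).

We also use Natarajan's (1989) lemma. It implies that a family has finite Natarajan dimension exactly when its number of restrictions to $n$ points is bounded by a polynomial in $n$. Thus both notions of smallness are preserved under subsets and finite unions.

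For a pattern $s$, let $[s]$ be the clopen set of policies in $K$ that realize it. These sets form a basis for the topology of $K$.

### B.1 Ranks and Uniform Convergence

**Proof of Proposition 3.1.** Let $C\subseteq K$ be closed. Then $C'$ is closed. By compactness, any closed subset of $C$ that misses $C'$ is covered by finitely many small sets $C\cap[s_i]$, and so is small. In particular,

$$
C'\cap[s]\ne\emptyset\iff C\cap[s]\text{ is not small}.\tag{3}
$$

Let $R_\alpha$ be the set of patterns realized by $K^\alpha$. The set $R_0$ is Borel because $\Pi$ is countable and dense in $K$. At a limit ordinal, compactness gives $R_\lambda=\bigcap_{\alpha<\lambda}R_\alpha$.

Consider complete finite-depth trees with the relevant widths that are shattered by $\Pi$, including the empty tree. They form a standard Borel space. The relation "extends by one level" is Borel. It is well founded, because an infinite chain of extensions would give an infinite tree. By (F1), every such tree has countable rank.

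We claim that a tree has rank at least $\alpha$ if all its full path patterns lie in $R_\alpha$. We argue by induction, the zero and limit cases being immediate. Suppose every full path pattern $s$ lies in $R_{\alpha+1}$. By (3), $K^\alpha\cap[s]$ is not small, so it shatters a node of the width needed at the next level. Attaching these nodes gives an extension whose full path patterns lie in $R_\alpha$. That extension has rank at least $\alpha$, so the original tree has rank at least $\alpha+1$.

Applied to the empty tree, the claim shows that $K^\alpha$ is empty once $\alpha$ exceeds a fixed countable ordinal.

It remains to prove analyticity. By (3), $s\in R_{\alpha+1}$ exactly when the following holds for every integer $w$.

- If small means finite: some finite list of points has at least $w$ distinct assignments of treatments that extend $s$ within $R_\alpha$.
- If small means finite dimension: some node of width $w$ has all its labelings extend $s$ within $R_\alpha$.

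Analytic sets are preserved by Borel preimages, projections, and countable unions and intersections. Induction over the countable ordinals completes the proof. ∎

**Lemma B.1.** *Suppose $\Pi$ has no infinite VCL tree. For every $P\in\mathcal P$, the policies in $K$ are Borel and $V$ is continuous on $K$. Moreover, $\widehat\epsilon_n\to0$ in probability, and*

$$
P^n\Big(\sup_{\pi\in K}|\mathbb P_nf_\pi-Pf_\pi|\le\widehat\epsilon_n\Big)\to1 .
$$

*Proof.* We first show that every sequence in $\Pi$ has a pointwise convergent subsequence. Give $\mathcal X$ a Polish topology, with the same Borel sets, in which every $\pi\in\Pi$ is continuous (Kechris, 1995, Section 13).

We use Rosenthal's dichotomy for sets in the following form (Rosenthal, 1977; Bourgain, Fremlin and Talagrand, 1978; see also van Handel, 2013). If the indicators of clopen sets $D_j$ in a Polish space have no pointwise convergent subsequence, then some subsequence is *Boolean $\sigma$-independent*. This means that for every set $J$ of its indices, finite or infinite, some point lies in $D_j$ exactly for $j\in J$.

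Suppose a sequence $(\pi_j)$ has no pointwise convergent subsequence. Try to extract convergent subsequences of $\mathbf 1\{\pi_j=a\}$ successively for $a=1,\dots,N$. This must fail for some $a$. After passing to a subsequence, the sets $\{\pi_j=a\}$ are then Boolean $\sigma$-independent.

Take any infinite index set $I$ and any width $w$. Partition $I$ into infinitely many infinite blocks. By $\sigma$-independence, for any $m$ we can assign $2^m$ of these blocks to the subsets of $[m]$ and find points $x_1,\dots,x_m$ such that policies in the block assigned to $S$ satisfy $\pi_j(x_i)=a$ exactly for $i\in S$. Thin each block to an infinite set on which $(\pi_j(x_1),\dots,\pi_j(x_m))$ is constant. We obtain $2^m$ distinct vectors, each realized by infinitely many indices in $I$. For large $m$, Natarajan's lemma shows that these vectors shatter a node of width $w$.

Thus any infinite index set supplies a node of any width, with every labeling realized by infinitely many of its indices. Repeating this on each resulting index set builds an infinite VCL tree, a contradiction.

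Now (F2) applies, so the policies in $K$ are Borel. By bounded convergence, $V$ is sequentially continuous on $K$. The last part of (F2) makes it continuous. Consequently, the supremum in the statement equals the supremum over $\Pi$, which we call $D_n$.

Bounded convergence also shows that $\{f_\pi:\pi\in\Pi\}$ is totally bounded in every $L^1$ space. By (F3) and boundedness, $\mathbb ED_n\to0$. Write $\widehat\epsilon_n=2\widehat R_n+n^{-1/4}$. The symmetrization inequalities give

$$
\mathbb ED_n\le2\,\mathbb E\widehat R_n\le4\,\mathbb ED_n+\frac{2}{\eta\sqrt n}.
$$

By the bounded differences inequality, $D_n$ and $\widehat R_n$ are each within $O_P(n^{-1/2})$ of their means. Both remaining claims follow. ∎

### B.2 Proof of Theorem 3.2: Sufficiency

In either part, $\Pi$ has no infinite VCL tree, so Lemma B.1 applies. Fix $P$. The set $S^*=\{\pi\in K:V(\pi)=V^*\}$ is nonempty and compact. Let $\alpha^*$ be the largest ordinal with $K^{\alpha^*}\cap S^*\ne\emptyset$.

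The compact set $K^{\alpha^*+1}$ misses $S^*$. Hence there is $\gamma>0$ such that $V<V^*-\gamma$ on it. Define

$$
B:=\{\pi\in K^{\alpha^*}:V(\pi)\ge V^*-\gamma\}.
$$

This set is closed and misses $(K^{\alpha^*})'$. It is therefore contained in a small set of the form

$$
W=K^{\alpha^*}\cap\big([s_1]\cup\dots\cup[s_q]\big).
$$

If small means finite, decrease $\gamma$ so that $B=K^{\alpha^*}\cap S^*$.

By Lemma B.1, with probability tending to one,

$$
\sup_{\pi\in K}|\mathbb P_nf_\pi-Pf_\pi|\le\widehat\epsilon_n\le\gamma/4 .
$$

On this event, $S^*\subseteq\widehat S_n\subseteq\{V\ge V^*-\gamma\}$. Therefore

$$
\widehat\alpha=\alpha^*,\qquad K^{\alpha^*}\cap S^*\ \subseteq\ K^{\widehat\alpha}\cap\widehat S_n\ \subseteq\ B.\tag{4}
$$

**Part 1.** All three sets in (4) equal the finite set $B$. Choose representatives $\pi_1,\dots,\pi_k$ of $B$ modulo almost sure equality under $P$. With probability tending to one, two members of $B$ agree on the sample exactly when they agree almost surely. On this event and (4),

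$$
\widehat V_n^{\rm avg}=\frac1k\sum_{j=1}^k\mathbb P_nf_{\pi_j}.
$$

Each $\pi_j$ is optimal, so the estimator is asymptotically linear.

**Part 2.** Fix $\pi^*\in K^{\alpha^*}\cap S^*$. By (4), with probability tending to one,

$$
\mathbb P_nf_{\pi^*}\le\widehat V_n^{\max}\le\max_{\pi\in W}\mathbb P_nf_\pi .\tag{5}
$$

The patterns realized by $W$ form an analytic set, so the maxima over $W$ below are universally measurable. Let $\mathbb P_n^{(1)},\dots,\mathbb P_n^{(m)}$ be empirical measures of independent samples, and let $\overline{\mathbb P}$ be their average. Then

$$
\max_{W}\mathbb P_nf_\pi\le\frac1m\sum_{l=1}^m\max_{W}(\mathbb P_n-\mathbb P_n^{(l)})f_\pi+\max_K\overline{\mathbb P}f_\pi .
$$

As $m\to\infty$, the mean of the last term tends to $V^*$ by Lemma B.1.

By Natarajan's lemma, for each treatment $a$ the sets $\{x:\pi(x)=a\}$, $\pi\in W$, form a VC class. The score $f_\pi$ is a sum of $N$ such indicators multiplied by fixed bounded functions. Symmetrize each difference, condition on the data, and apply the entropy bound for VC classes (van der Vaart and Wellner, 1996, Corollary 2.2.8 and Theorem 2.6.4). Each summand has mean at most $C/\sqrt n$, where $C$ depends only on $W$, $N$ and $\eta$.

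The nonnegative variable $\max_W\mathbb P_nf_\pi-\mathbb P_nf_{\pi^*}$ thus has mean at most $C/\sqrt n$. Together with (5), this proves root-$n$ consistency. ∎

### B.3 Proof of Theorem 3.2: Necessity

**Part 1.** Fix an infinite Littlestone tree. Let $\mu$ be a probability measure supported on its countably many covariate values and giving each positive mass. For a node $u=(x_u,a_u^+,a_u^-)$, put

$$
e_u(a,x):=\mathbf 1\{x=x_u\}\big(\mathbf 1\{a=a_u^+\}-\mathbf 1\{a=a_u^-\}\big).
$$

Let $\Xi_0$ consist of the functions

$$
Q=\sum_{j=1}^kt_je_{u_j},\qquad k\ge0,\quad0<|t_j|\le\tfrac12,
$$

where $u_1$ is the root and $u_{j+1}$ is the child of $u_j$ selected by the sign of $t_j$. Let $\Xi$ be the closure of $\Xi_0$ in the supremum norm. It is complete, and $|Q|\le1/2$ on it.

Under $P_Q$, draw $X\sim\mu$, draw $A$ from the given propensity, and draw $Y\in\{-1,1\}$ with conditional mean $Q(A,X)$. The map $Q\mapsto P_Q$ is continuous.

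For $Q\in\Xi_0$, some policy in $\Pi$ realizes the path. It chooses a best treatment at every covariate value, so

$$
V^*(P_Q)=\sum_{j=1}^k|t_j|\,\mu(\{x_{u_j}\}).
$$

For $|t|\le1/2$, the function $Q+te_{u_{k+1}}$ also belongs to $\Xi_0$, and its value is

$$
V^*(P_Q)+|t|\,\mu(\{x_{u_{k+1}}\}).
$$

This path is differentiable in quadratic mean, because the outcome probabilities are affine in $t$ and lie in $[1/4,3/4]$. Every point of the dense set $\Xi_0$ is therefore a kink.

By Lemma 2.4 and Baire's theorem, an estimator that is asymptotically linear on $\Xi_0$ fails to be root-$n$ consistent somewhere in $\Xi$. It is not asymptotically linear there.

**Part 2.** Fix an infinite VCL tree. Say that $P\in\mathcal P$ *follows* a finite path if $X$ is supported on the points labeled along that path, and each label maximizes $Q(\cdot,x)$ at every point of positive mass. For such a law, $V^*(P)=\mathbb E\max_aQ(a,X)$.

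Let $\Xi_0$ be the set of laws following some finite path, and let $\Xi$ be its TV closure. The model $\mathcal P$ is TV closed, so $\Xi$ is a complete submodel.

Suppose $T_n-V^*(P)=O_P(r_n)$ at every law. Use this rate in (1). By Lemma 2.2 and Baire's theorem, there are $M$, $P\in\Xi_0$ and $\gamma\in(0,1)$ such that every law in $\Xi$ within distance $\gamma$ of $P$ belongs to $\mathcal P_M$.

Fix $n\ge M$ with $2Mr_n<\gamma$. Extend a path followed by $P$ until it reaches a new node $(x_i,a_i^+,a_i^-)_{i\le w}$ with $w\ge2n^2$. Its points have zero mass under $P$.

For $b\in\{+,-\}^w$, define a law $H_b$ as follows. The covariate is uniform on this node, and treatment follows the given propensity. At $x_i$, the outcome is $1$ under $a_i^{b_i}$, is $-1$ under $a_i^{-b_i}$, and is $0$ under any other treatment. Let $H_0$ be the average of the $H_b$, and set

$$
P_b=(1-\gamma)P+\gamma H_b,\qquad P_0=(1-\gamma)P+\gamma H_0 .
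$$

All these laws follow extensions of the path and lie within $\gamma$ of $P$. They therefore belong to $\mathcal P_M$. Their values satisfy $V^*(P_b)=V^*(P_0)+\gamma$.

Hence the event $\{|T_n-V^*(P_0)|\le Mr_n\}$ has probability at least $3/4$ under $P_0^n$ and at most $1/4$ under every $P_b^n$.

On the other hand, $P_0^n$ and $2^{-w}\sum_bP_b^n$ agree on samples in which no point of the new node is repeated. Their TV distance is thus at most $\binom n2/w\le1/4$. This is a contradiction. ∎

### B.4 Proof of Corollary 3.4

Let $\Xi_0$ consist of the smooth functions with $\|\tau\|_\infty<1/2$ for which there are $0<l<r<1$ with

$$
\tau\le0\text{ on }[0,l],\qquad\tau=0\text{ on }[l,r],\qquad\tau\ge0\text{ on }[r,1].
$$

Let $\Xi$ be its closure in the Fréchet space $C^\infty[0,1]$. Every $\tau\in\Xi$ has the sign pattern in the statement, and $V^*=\int\tau_+$.

For $\tau\in\Xi_0$, choose a nonzero smooth $\chi\ge0$ supported in the middle third of $[l,r]$. For small $t$ of either sign, $\tau+t\chi\in\Xi_0$, and its value is $\int\tau_++t_+\int\chi$. The path is differentiable in quadratic mean, as in Section B.3. Every point of $\Xi_0$ is therefore a kink. By Lemma 2.4, the estimator is root-$n$ consistent only on a meager subset of $\Xi$.

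Let $U_k$ be the set of $\tau\in\Xi$ whose zero set has measure less than $1/k$. It is open, because the measure of the zero set is upper semicontinuous under uniform convergence.

It is also dense. Given $\tau\in\Xi_0$, add a small positive multiple of a smooth function that vanishes exactly on a subinterval of $[l,r]$ of length less than $1/k$, is negative to its left, and is positive to its right. The result lies in $\Xi_0\cap U_k$.

By Baire's theorem, $\bigcap_kU_k$ contains a point outside the meager set above. ∎

## C Proofs from Section 4

**Proof of Theorem 4.1.** An asymptotically linear estimator is root-$n$ consistent, so the sets $\mathcal P_M$ cover $\mathcal P$. Lemmas 2.2 and 2.3 give the first assertion.

For the converse, intersect the given submodels with a countable compact cover. This gives compact sets $\mathcal C_1,\mathcal C_2,\dots$ covering $\mathcal P$, with estimators $T_n^{(j)}$ that are asymptotically linear on $\mathcal C_j$.

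Identify the sample space with a Borel subset of $\mathbb R$, and let $d_K$ be the Kolmogorov distance. Since $d_K$ is bounded by TV distance, each $\mathcal C_j$ is $d_K$-compact. Let $\widehat j$ be the least $j$ with $d_K(\mathbb P_n,\mathcal C_j)\le n^{-1/4}$, or $1$ if there is none.

Fix $P$, and let $j$ be the least index with $P\in\mathcal C_j$. The finitely many earlier sets are at positive distance from $P$, while $d_K(\mathbb P_n,P)=O_P(n^{-1/2})$. Hence $\widehat j=j$ with probability tending to one, and $T_n^{(\widehat j)}$ is asymptotically linear at $P$. ∎

The next proof uses the extension theorem of Aversa, Laczkovich and Preiss (1985).

- **(F4)** Let $C\subseteq\mathbb R^d$ be closed. Suppose $\varphi:C\to\mathbb R$ and $G:C\to\mathbb R^d$ satisfy, at every $\theta\in C$,
$$
\varphi(u)-\varphi(\theta)=G(\theta)^\top(u-\theta)+o(\|u-\theta\|)\qquad\text{as }u\to\theta\text{ in }C.\tag{6}
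$$
If $G$ is a pointwise limit of continuous functions on $C$, then $\varphi$ extends to an everywhere differentiable function on $\mathbb R^d$.

**Proof of Theorem 4.2.**

*Condition 1 implies Condition 2.* Let $T_n$ be asymptotically linear at every law, and put

$$
G(\theta):=P_\theta(\rho_{P_\theta}\dot\ell_\theta).
$$

The map $\theta\mapsto P_\theta$ is TV continuous. By Lemma 2.2, the sets $\{\theta:P_\theta\in\mathcal P_M\}$ are relatively closed, and they cover $\Theta$. Write each as a countable union of compact sets, and fix one such compact set $C$.

Let $\theta_k\to\theta$ in $C$, with $t_k=\|\theta_k-\theta\|>0$. Every subsequence has a further subsequence on which $(\theta_k-\theta)/t_k$ converges to some $h$. Along it, $P_{\theta_k}$ approaches $P_\theta$ with score $h^\top\dot\ell_\theta$. Lemma 2.3 gives

$$
\frac{\varphi(\theta_k)-\varphi(\theta)}{t_k}\to G(\theta)^\top h .
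$$

This proves (6).

To check the remaining hypothesis of (F4), fix a coordinate vector $h$. For large $n$, we have $\theta+h/\sqrt n\in\Theta$ for all $\theta\in C$. Compute $T_n'$ and $T_n$ on independent samples from $P_{\theta+h/\sqrt n}$ and $P_\theta$. Let $\nu_{n,\theta}$ be the law of $\sqrt n(T_n'-T_n)$. It is TV continuous in $\theta$. By (2),

$$
\nu_{n,\theta}\Rightarrow\mathcal N\big(G(\theta)^\top h,\ 2P_\theta\rho_{P_\theta}^2\big).
$$

For a law $\nu$ on $\mathbb R$, let $m(\nu)$ be the unique root $m$ of $\int\arctan(y-m)\,d\nu(y)=0$. The integral is strictly decreasing in $m$ and weakly continuous in $\nu$, so $m(\nu)$ is weakly continuous. It equals the center of any symmetric law.

Thus the continuous functions $\theta\mapsto m(\nu_{n,\theta})$ converge pointwise to $G(\theta)^\top h$. By (F4), $\varphi|_C$ has an everywhere differentiable extension.

*Condition 2 implies Condition 3.* By subdividing, we may take each $C_j$ compact. Set $\widetilde\varphi_n(u)=\psi_j(u)$ for the least $j\le n$ with $\operatorname{dist}(u,C_j)\le n^{-1/4}$, and set it to zero if there is no such $j$. This function is Borel and locally bounded. For a smooth, even, compactly supported probability density $\kappa$, define

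$$
\varphi_n(u):=\int\widetilde\varphi_n(u+v/\sqrt n)\,\kappa(v)\,dv .
$$

Fix $\theta$, and let $j$ be the least index with $\theta\in C_j$. For large $n$, we have $\widetilde\varphi_n=\psi_j$ on the ball of radius $n^{-1/4}$ around $\theta$. Hence, locally uniformly in $h$,

$$
\sqrt n\big(\widetilde\varphi_n(\theta+h/\sqrt n)-\varphi(\theta)\big)\to\nabla\psi_j(\theta)^\top h .
$$

Convolution with $\kappa$ leaves the linear limit unchanged, and it turns locally uniform convergence into locally uniform convergence of all derivatives. The derivatives of orders zero, one and two give the three requirements of Condition 3.

*Condition 3 implies Condition 1.* Write $\theta=\theta(P)$ and $G=\lim_n\nabla\varphi_n(\theta)$. Since $\widehat\theta_n-\theta=O_P(n^{-1/2})$, Taylor's theorem gives

$$
\varphi_n(\widehat\theta_n)-\varphi(\theta)=G^\top(\widehat\theta_n-\theta)+o_P(n^{-1/2}).
$$

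Asymptotic linearity of $\widehat\theta_n$ completes the proof. ∎

**Proof of Corollary 4.3.** For Part 1, $C^1$ cell decomposition partitions the domain into finitely many embedded $C^1$ manifolds, on each of which $\varphi$ is $C^1$ (van den Dries, 1998, Chapter 7). Each point has a compact neighborhood in its manifold on which $\varphi$ agrees with a $C^1$ function on $\mathbb R^d$. Countably many of these neighborhoods cover the domain, which gives Condition 2.

For Part 2, suppose Condition 2 holds. By Baire's theorem, some $C_j$ contains an open interval, and $\varphi$ is differentiable on that interval. But at every rational $q\in(0,1)$, the right and left derivatives of $\varphi$ differ by $\mathbb P(X=q)>0$. This is a contradiction. ∎
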